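# The Cost of Error Detection with Temporal Graph Functional Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal graph functional dependencies (TGFDs) constrain pairs of pattern matches whose distance in time lies in a given window. Their violations are detected by maintaining and hashing the matches of every snapshot. We study how far this cost can be lowered. Consider $T$ snapshots of size $m$ with at most $M$ matches each, and a window of width $w$. Fix a rule of generalized hypertree width $g$ whose premise has $k\ge1$ variable literals, each comparing the two images of one pattern node. (1) We list all violations in time $\tilde O(T(m^g+\min\{M,\,m^{g+k-1},\,wm^{2g}\}))$, plus time near-linear in the output. (2) In the worst case over such rules, this exponent is optimal for monotone circuits, for all $g$ and $k$ and all polynomial relations among the parameters with $M\ge m^g$. The bound is unconditional, and holds even if each step changes at most one attribute value. When $k$ is unrestricted, the exponent is optimal for all algorithms under the 3-uniform hyperclique hypothesis. (3) For a star rule with $k$ leaves, over a fixed graph with timestamped readings, the exact monotone exponent in the input size is $k(1-(1-1/k)^4)$, and an algorithm attains it. Under SETH, no algorithm lowers the limiting value 4.

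**Index Terms:** temporal graph functional dependencies, error detection, monotone circuits, fine-grained complexity

## I. Introduction

A graph functional dependency [2] is checked one match at a time. Alipourlangouri, Mansfield, Chiang and Wu [1] introduced TGFDs, which compare two matches that may come from different snapshots. Their detection algorithm updates the matches as the graph changes and groups them in hash tables. At each snapshot it spends time linear in the number of matches. This number can be a high power of the graph size, even on clean data.

**Example 1:** Hospital wards share instruments of $k$ kinds, and the instruments report readings over time. Two wards that show the same combination of $k$ readings within a given period must follow the same protocol. This is a TGFD whose pattern is a star with $k$ leaves. An input of size $N$ can have $\Omega(N^k)$ matches. For $k=3$, we check the rule in time $\tilde O(N^{5/3})$ on one snapshot, $\tilde O(N^{19/9})$ for a window of constant width, and $\tilde O(N^{65/27})$ for any window. All three exponents are optimal for monotone circuits. □

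This raises three questions. (1) When is it necessary to pay for every match of every snapshot? (2) When can one avoid comparing all pairs of snapshots in the window? (3) Does it help if the graph changes slowly?

**Contributions.** Throughout, each variable literal of a premise compares the two images of one pattern node, as in the examples of [1].

(1) We analyze three strategies: hashing the matches, enumerating all but one of the compared values, and comparing pairs of snapshots. Up to logarithmic factors and an additive $Tm^g$, the best of them costs
$$T\cdot\min\{M,\ m^{g+k-1},\ wm^{2g}\}$$
(Section III).

(2) We prove that for $M\ge m^g$, in the worst case over rules, no monotone circuit improves this exponent. When $k$ is unrestricted, the same holds for all algorithms under the hyperclique hypothesis (Section IV). In this sense, the strategy of [1] is optimal exactly when $M$ is the smallest term. Our hard inputs have a fixed topology and at most one attribute change per step. Thus the independence from graph size announced in [1] cannot be a worst-case guarantee, unless the hypothesis fails.

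(3) For the rule of Example 1, on a fixed graph with readings, we give a faster algorithm and a matching monotone lower bound for every $k\ge2$. With $\rho=1-1/k$, the exponent is $1+\rho+\rho^2$ for windows of constant width and $1+\rho+\rho^2+\rho^3$ in general. These extend the known static exponent $1+\rho$. Under SETH, the limit 4 holds for all algorithms (Section V).

## II. Preliminaries

### A. Temporal Graph Functional Dependencies

**Temporal graphs.** A temporal graph is a sequence $G_1,\dots,G_T$ of labeled graphs on one node set, whose nodes carry attribute values. It is given by $G_1$ and a log of the changes at each step. A *match* of a connected pattern $Q$ in $G_t$ is an injective map that preserves labels and edges. In our lower-bound instances every match is also an induced subgraph.

**Rules.** A *rule* is a pair $(Q,X\to Y)$, where $X$ and $Y$ are sets of literals. Together with a window $(p,q)$ it forms a TGFD. A pair of matches $(h,h')$ in $G_t$ and $G_{t'}$ satisfies

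- a constant literal $u.A=c$ if $h(u).A=h'(u).A=c$;
- a variable literal $u.A=u'.A'$ if $h(u).A=h'(u').A'$.

A literal that reads an absent value is false. The pair is a *violation* if $p\le|t-t'|\le q$ and it satisfies $X$ but not $Y$. *Error detection* lists the set $\mathcal E$ of violations, and *validation* decides whether $\mathcal E$ is empty.

**Parameters.** The rule is fixed, and the window is part of the input. We put $w=q-p+1$. Every snapshot has at most $m$ nodes and edges and at most $M$ matches.

A pattern has *width* at most $g$ if it has a tree decomposition in which each bag is covered by at most $g$ edges. This is generalized hypertree width (see [3]); trees have width 1. A *$(g,k)$-rule* has width at most $g$ and at most $k$ variable literals in $X$, all of the form $u.A=u.A'$. We assume $g,k\ge1$. The notation $\tilde O$ hides polylogarithmic factors.

### B. Cost Measures

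**Monotone cost.** A *fact* is one insertion of an edge or one writing of an attribute value, including those in $G_1$. A violation *uses* the facts that supply the edges of its two matches and the values read by $X$. Treating facts as Boolean variables, the provenance [4] of the input is
$$\Phi=\bigvee_{v\in\mathcal E}\ \bigwedge_{f\text{ used by }v}f .$$
It tells, for each subset of the facts, whether some violation remains.

The *monotone cost* of the input is the least size of a circuit for $\Phi$ with binary AND and OR gates. Selections, projections, joins and unions translate into such gates, a constant number per tuple processed. The circuit may depend on the input in any way. It may therefore use any partitioning of the data and any reuse of intermediate results.

We use the following theorem of Alon and Boppana [5]. *For fixed $K\ge3$, a monotone circuit that decides whether an $n$-vertex graph has a $K$-clique has size $\Omega(n^K/\log^Kn)$.*

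**Running time.** For unrestricted algorithms we use two hypotheses.

- The *hyperclique hypothesis* [6]: for all $K\ge4$ and $\delta>0$, no $O(n^{K-\delta})$ algorithm decides whether a 3-uniform hypergraph on $n$ vertices has a $K$-clique.
- *SETH*, through the following consequence [7], [8]. For every $\delta>0$ there is a $\kappa$ such that no $O(n^{4-\delta})$ algorithm decides whether four sets of $n$ vectors in $\{0,1\}^{\kappa\log n}$ contain one vector each with coordinatewise AND zero.

A time lower bound for validation also applies to error detection on inputs without violations, because a detector can be stopped once it exceeds its bound for such inputs.

## III. TGFD Error Detection

We describe each algorithm by a *plan*. A plan is a family of acyclic joins, each over a constant number of relations of constant arity, such that:

- every answer is a violation;
- every violation arises at least once and at most polylogarithmically often;
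- each tuple carries $O(1)$ facts, and the tuples of an answer together carry exactly the facts that the violation uses.

The *size* of a plan is its total number of tuples.

**Lemma 1:** *Given a plan of size $S$, validation takes time $\tilde O(S)$, error detection takes time $\tilde O(S+|\mathcal E|)$, and the monotone cost is $O(S)$.*

**Proof:** The time bounds follow from Yannakakis's algorithm [9]. For the circuit, root each join tree. Group the tuples of each relation by the variables shared with its parent, and give each group the OR of its tuples' gates. The gate of a tuple is the AND of its facts and of the matching group of each child; a missing group counts as 0. By distributivity, the OR of all root tuples computes $\Phi$. □

**Splitting the consequent.** Number the values in the input in binary. A variable literal fails if one of its values is absent or the two numbers differ in some bit. A constant literal fails if it fails for $h$ or for $h'$. Thus "$Y$ fails" is a disjunction of logarithmically many cases, each of which filters single nodes of $h$ and $h'$. We treat each case separately.

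**Joining on the window.** Partition $\{t':p\le|t-t'|\le q\}$ into $O(\log T)$ dyadic intervals. Copy a tuple with time $t$ once for each interval $I$ of this partition. Copy a tuple with time $t'$ once for each dyadic interval $I\ni t'$. The window condition becomes equality on $I$.

**Theorem 1:** *Fix a $(g,k)$-rule, and let*
$$\Gamma=T\big(m^g+\min\{M,\ m^{g+k-1},\ wm^{2g}\}\big).$$
*Validation takes time $\tilde O(\Gamma)$, error detection takes time $\tilde O(\Gamma+|\mathcal E|)$, and the monotone cost is $\tilde O(\Gamma)$.*

**Proof:** Color coding [10] gives $O(\log m)$ maps $\chi$ from data nodes to pattern nodes such that every injective $h$ has $\chi\circ h=\mathrm{id}$ for one of them. Fix one map for $h$, one for $h'$, and one case of the consequent. Injectivity, labels, constant literals and the failure of $Y$ are now filters on single nodes.

For a bag $b$ and a time $t$, try all images in $G_t$ of the edges covering $b$, and project to $b$. Keep the assignments that pass the filters for $h$ and preserve the pattern edges inside $b$. This gives a relation $R_{b,t}$ of size $O(m^g)$. Each tuple carries the facts for these edges and for the values that $X$ reads in $b$. The acyclic join of the $R_{b,t}$ is the set of filtered matches in $G_t$. Define $R'_{b,t}$ likewise for $h'$. We give three plans.

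*(a) Hashing matches.* List the filtered matches of all snapshots, in time $\tilde O(T(m^g+M))$. Join the list for $h$ with the list for $h'$ on the compared values and on $I$. The size is $\tilde O(TM)$.

*(b) Enumerating values.* Assume there are exactly $k$ variable literals; missing ones can be treated as comparing a dummy constant. Extend every tuple of $R_{b,t}$ by $t$ and by every sequence $a_1,\dots,a_{k-1}$ of values that the first $k-1$ literals could read in $G_t$. If the node of the $i$-th literal lies in $b$, require its value to be $a_i$. Root the decomposition at a bag containing the node of the last literal, and extend the root relation by that node's value $a_k$ and by $I$. Do the same for $h'$, and make the two roots adjacent. The result is a join tree, and the size is $\tilde O(Tm^{g+k-1})$.

*(c) Comparing snapshots.* For each of the at most $2Tw$ admissible pairs $(t,t')$ and each bag $b$, form $R_{b,t}\times R'_{b,t'}$. Keep the tuples that satisfy the variable literals whose node lies in $b$. The decomposition of $Q$ is a join tree for these relations. The size is $\tilde O(Twm^{2g})$.

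Run the three constructions in alternation, and apply Lemma 1 to the first that finishes. □

## IV. Lower Bounds

Fix reals $\tau>0$, $0\le\omega\le\tau$ and $\mu\ge g$. A family of inputs is *$(\tau,\omega,\mu)$-slow* if

- $T=O(m^\tau)$, $w=O(m^\omega)$, $M=O(m^\mu)$ and $p=0$;
- edges and labels never change, and consecutive snapshots differ in at most one attribute value.

On such inputs Theorem 1 gives $\tilde O(m^{\tau+\beta})$, where $\beta=\min\{\mu,\ g+k-1,\ 2g+\omega\}$.

**Theorem 2:** *For all $g,k,\tau,\omega,\mu$ as above and every $\varepsilon>0$, there are a $(g,k)$-rule and an infinite $(\tau,\omega,\mu)$-slow family of inputs with monotone cost $\Omega(m^{\tau+\beta-\varepsilon})$.*

**Theorem 3:** *Assume the hyperclique hypothesis, and let $\beta=\min\{\mu,\ 2g+\omega\}$. For every $\varepsilon>0$ there are a $k$ and a $(g,k)$-rule that cannot be validated in time $O(m^{\tau+\beta-\varepsilon})$ on $(\tau,\omega,\mu)$-slow inputs.*

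In both theorems the rule depends on $\varepsilon$ and on the other parameters.

### A. Layouts

We spread the $K$ vertices of a clique over two matches and their timestamps. This adapts the clique embeddings of Fan, Koutris and Zhao [11], by adding two clocks and a window.

**Syntax.** A *layout* on the index set $[K]$ consists of

- a connected pattern $Q$ with distinct node labels and at least one edge, in which a nonempty set of nodes is *active*;
- for each *side* $s\in\{0,1\}$, a *clock* $C_s\subseteq[K]$ and a set $S_s(u)\subseteq[K]$ for each node $u$;
- a set $P(u)$ for each node $u$, empty unless stated otherwise. On both sides we require $P(u)\subseteq S_s(u)\cup C_s$ if $u$ is active, and $P(u)\subseteq S_s(u)$ otherwise.

Edge directions are arbitrary. The *scopes* are the sets $S_s(u)\cup S_s(v)$ for pattern edges $uv$, and the sets $S_s(u)\cup C_s$ for active $u$. The layout is *$j$-covering* if any $j$ indices lie in a common scope.

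The *link graph* has a vertex for each of the sets $S_s(u)$, $P(u)$ and $C_s$. It joins

- $S_s(u)$ to $S_s(v)$ for each pattern edge $uv$;
- $P(u)$ to $S_0(u)$ and $S_1(u)$;
- $C_s$ to $S_s(u)$ and to $P(u)$ for active $u$;
- $C_0$ to $C_1$.

The layout is *connected* if, for each index, the sets containing it form a nonempty connected subgraph of the link graph.

**The rule of a layout.** The premise contains $u.A=u.A$ whenever $P(u)\ne\emptyset$. It contains $u.A=\top$ for every other active node, where $\top$ denotes the empty assignment. The consequent is $u_0.B=u_0.B$ for an arbitrary node $u_0$.

**The graph of a layout.** For $n\ge2$, the temporal graph $\mathcal G(n)$ has a node $(s,u,\alpha)$ for every assignment $\alpha:S_s(u)\to[n]$. This node has the label of $u$ and has $B=s$. For each pattern edge $uv$, join $(s,u,\alpha)$ to $(s,v,\alpha')$ if the two assignments agree on their common indices. If $u$ is inactive and $P(u)\neq\emptyset$, the node has the permanent value $A=\alpha|_{P(u)}$.

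Let $d=\max_s|C_s\setminus C_{1-s}|$ and $L=n^d$. We call the snapshots *rounds*. For each assignment to $C_0\cap C_1$ there is a block of $L$ rounds. In it, side $s$ runs through all extensions $\gamma$ of this assignment to $C_s$, one per round, and is idle in any remaining rounds.

In the round of $\gamma$, each node $(s,u,\alpha)$ with $u$ active and $\alpha$ compatible with $\gamma$ has the *reading* $A=(\alpha\cup\gamma)|_{P(u)}$. Active nodes have no value of $A$ otherwise. Each reading is a separate fact. Blocks are separated by $L$ idle rounds, and the window is $(0,L-1)$.

Each edge and each reading thus comes with an assignment to one scope.

**Lemma 2:** *Take a connected layout on $[K]$, $K\ge3$, whose scopes have size at most $f<K$.*

1. *If it is 2-covering, then $\mathcal G(n)$ has monotone cost $\Omega(n^K/\log^Kn)$.*
2. *If it is 3-covering, then from the adjacency table of a 3-uniform hypergraph $H$ on $[n]$ one can compute, in time $O(n^f)$, a subset of the facts of $\mathcal G(n)$ that leaves a violation exactly when $H$ has a $K$-clique.*

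**Proof:** Since $Q$ is connected, each match lies on one side. The consequent fails exactly when the two matches lie on different sides. In a violation all active nodes have readings, so the window puts the two rounds in one block.

A violation therefore gives an assignment to every vertex of the link graph, and adjacent assignments agree. By connectivity they are the restrictions of a single $\alpha:[K]\to[n]$. Conversely, the restrictions of any $\alpha$ form a violation. Its edges and readings come with the assignments $\alpha|_Z$, as $Z$ ranges over all scopes.

For (1), let $x_{vv'}=x_{v'v}$ be the edge variables of a graph on $[n]$, with $x_{vv}=0$. Replace an edge or reading that comes with $\alpha|_Z$ by $\bigwedge_{i<j\text{ in }Z}x_{\alpha(i)\alpha(j)}$. Replace permanent values by 1. This takes $O(n^f)$ gates. Since the layout is 2-covering, $\Phi$ becomes
$$\bigvee_\alpha\ \bigwedge_{i<j}x_{\alpha(i)\alpha(j)},$$
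which is the $K$-clique function. The bound of [5] applies, and the added gates are negligible.

For (2), keep an edge or reading exactly when its assignment sends every three indices of its scope to a hyperedge of $H$. The violation of $\alpha$ remains exactly when $\alpha$ enumerates a $K$-clique. □

**Slowing down.** Let $c=\max_s|C_s|$, and suppose that $|S_s(u)|\le2$ for active $u$. A round then has at most $\ell=O(n^2)$ readings. Replace each round by $2\ell$ snapshots. Insert its readings one at a time in the first half, and delete them one at a time in the second half. Use the window $(0,2\ell(L-1))$.

All readings of a round are present at its midpoint, and the midpoints of one block lie within the window of each other. Different blocks remain out of range. Hence $\Phi$ is unchanged. Now each step changes at most one value, and $T=O(n^{c+2})$. Moreover $w=1$ if $d=0$, and $w=O(n^{d+2})$ otherwise.

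### B. Choice of Parameters

The following choices serve both theorems, each with its own $\beta$. For a large integer $r$, put
$$c=\lfloor\tau r\rfloor-2,\qquad \xi=\max\{0,\lfloor(\beta-g)r\rfloor-2\},\qquad d=\max\{0,\xi-gr\},$$
and $K=c+gr+\xi$. Then $K\ge(\tau+\beta)r-6$ and $gr+\xi\le\mu r$. Since $\beta\le2g+\omega$, either $d=0$ or $d+2\le\lfloor\omega r\rfloor$. In particular $d\le c$.

We will construct connected layouts with these properties:

- (L1) Edge scopes have size at most $r+2$, and $|S_s(u)|\le2$ for active $u$.
- (L2) $|C_0|=|C_1|=c$ and $|C_0\setminus C_1|=d$.
- (L3) On each side, the sets $S_s(u)$ contain at most $K-c$ indices in total. The nodes that hold any one of these indices induce a connected subgraph of $Q$.

By (L1) we may take $m=\Theta(n^{r+2})$. By (L3), a match is determined by its side and by the values of at most $K-c$ indices. Hence $M\le2n^{gr+\xi}=O(m^\mu)$. After slowing down, (L2) gives $T=O(m^\tau)$ and $w=O(m^\omega)$, so the inputs are slow.

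Choose $r$ so large that
$$\max\{r,c\}+2\le K-1\quad\text{and}\quad(r+2)(\tau+\beta-\varepsilon)\le K-1 .$$
Then all scopes are smaller than $K$, the input is built in time $O(n^{K-1})$, and $m^{\tau+\beta-\varepsilon}=O(n^{K-1})$. By Lemma 2, Theorem 2 follows from a 2-covering layout whose rule is a $(g,k)$-rule. Theorem 3 follows from a 3-covering layout of width at most $g$.

### C. Monotone Circuits

**Proof of Theorem 2:** Here also $\xi\le(k-1)r$. Partition $[K]$ into six sets of the following sizes:

| $C_1$ | $Z$ | $F_1$ | $Z'$ | $F_0$ | $D$ |
|---|---|---|---|---|---|
| $c$ | $r$ | $(g-1)r$ | $\min\{\xi,r\}$ | $\min\{\xi,gr\}-\min\{\xi,r\}$ | $d$ |

Obtain $C_0$ from $C_1$ by replacing $d$ of its indices with $D$. Split each $F_s$ into $g-1$ possibly empty parts $F_{s,l}$ of size at most $r$. The set $F_0\cup D$ has $\max\{0,\xi-r\}$ elements. Split it into at most $\max\{0,k-2\}$ parts $W_j$ of size at most $r$.

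Write $Z=\{z_1,\dots,z_r\}$ and $Z'=\{y_1,y_2,\dots\}$, and ignore any $y_i$ with $i>|Z'|$. The pattern has four kinds of nodes.

- A path $v_0,\dots,v_r$, with
$$S_0(v_j)=\{y_i:i\le j\}\cup\{z_i:i>j\},$$
$$S_1(v_j)=\{z_i:i\le r-j\}\cup\{y_i:i>r-j\}.$$
 The two sides exchange $Z$ for $Z'$ in opposite orders. Put $P(v_0)=Z$ and $P(v_r)=Z'$.
- A node $o$ that holds nothing. It is adjacent to $v_0$ and to one node $e_j$ for each $W_j$, where $S_0(e_j)=S_1(e_j)=P(e_j)=W_j$.
- Hubs $f_1,\dots,f_{g-1}$, with $S_s(f_l)=F_{s,l}$.
- An active node $\pi_i$ for each index $i\notin C_1$. It holds $\{i\}$ on both sides, except that $S_0(\pi_i)=\emptyset$ for $i\in F_1$. It is adjacent to every hub and to one *anchor*. The anchor is $v_0$, $v_r$, $e_j$ or $o$, according as $i$ lies in $Z$, $Z'$, $W_j$ or $F_1$.

*The rule.* Without the hubs the pattern is a tree. Adding the hubs to every bag of its width-1 decomposition gives width at most $g$. Variable literals occur only at $v_0$, at the $e_j$, and at $v_r$ if $Z'\ne\emptyset$. There are at most $k$ of them, since $k=1$ forces $\xi=0$. Properties (L1) and (L2) hold by construction.

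*Connectivity.* On each side, an index $i\in Z$ is held by a prefix of the path and by $\pi_i$, and $P(v_0)$ links the sides. The same holds for $Z'$, with suffixes and $P(v_r)$.

An index $i\in W_j$ is held by $e_j$ and $\pi_i$ on both sides, and $P(e_j)$ links the sides. It is also held by one hub on side 0 or by $C_0$, and either is adjacent to $S_0(\pi_i)$.

An index $i\in F_1$ is held only by one hub and by $\pi_i$, on side 1. An index of $C_1$ is held only by clocks. This proves connectivity and (L3).

*Covering.* For a pair of indices, use the first case that applies.

1. One index is in $C_1$. Use a scope $\{i\}\cup C_1$ on side 1.
2. One is in $F_1$. Use an edge between a hub and some $\pi_i$ on side 1.
3. One is in $D$. Use a scope $\{i\}\cup C_0$ on side 0.
4. One is in $F_0$. Use an edge between a hub and some $\pi_i$ on side 0.
5. Both are in $Z$, or both are in $Z'$. Use an edge at $v_0$ or $v_r$.
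6. The pair is $\{y_i,z_j\}$. If $i\le j$, use the edge $v_{i-1}v_i$ on side 0. If $i>j$, use an edge at $v_{r-j}$ on side 1.

The layout is thus 2-covering. □

### D. Unrestricted Algorithms

**Proof of Theorem 3:** Partition $[K]$ into $C_1,F_1,F_0,D$ of sizes $c$, $gr$, $\min\{\xi,gr\}$ and $d$. Again obtain $C_0$ from $C_1$ by replacing $d$ indices with $D$. Every index lies in $C_0\cup F_0$ or in $C_1\cup F_1$. Split $F_s$ into parts $F_{s,0},\dots,F_{s,g-1}$ of size at most $r$. The pattern consists of

- a root $o$, with $S_s(o)=F_{s,0}$;
- children $u_i$ of $o$ for $i\in[K]$, with $S_s(u_i)=F_{s,0}\cup(\{i\}\setminus C_s)$;
- active children $\pi_{ij}$ of $u_i$ for $j\in[K]$, with $S_s(\pi_{ij})=(\{i\}\setminus C_s)\cup(\{j\}\cap F_s)$;
- hubs $f_1,\dots,f_{g-1}$ adjacent to all $\pi_{ij}$, with $S_s(f_l)=F_{s,l}$.

Put $P(\pi_{ii})=\{i\}$. As before, the width is at most $g$, and (L1) and (L2) hold.

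*Connectivity.* On side $s$, an index of $C_s$ is held only by the clock. Any other index $i$ is held by $u_i$ and its children. If $i\in F_{s,0}$, it is also held by $o$, by every $u_j$ and by every $\pi_{ji}$. If $i\in F_{s,l}$ with $l\ge1$, it is also held by $f_l$ and by every $\pi_{ji}$. In each case the holders are connected, and $P(\pi_{ii})$ links the sides. This proves connectivity and (L3).

*Covering.* Among any three indices, two lie in the same set $C_s\cup F_s$. If one of the three lies in $C_s$, the other two can be named $i,j$ with $j\in C_s\cup F_s$. Then all three lie in $S_s(\pi_{ij})\cup C_s$.

Otherwise name them $i,j,j'$ with $j,j'\in F_s$. The node $\pi_{ij}$ holds $i$ and $j$. It has a neighbor that holds $j'$, namely $u_i$ or a hub. The layout is thus 3-covering. □

Let $N$ be the length of the log, counting $G_1$, the steps and the changes. Taking $g=\tau=\omega=1$ and $\mu=3$ in Theorem 2, and using Theorem 1, gives the following.

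**Corollary 1:** *Every $(1,k)$-rule has validation time and monotone cost $\tilde O(N^{\min\{k+1,4\}})$. For monotone cost, no smaller exponent holds for all $(1,k)$-rules.*

Thus tree patterns with three variable literals already force, up to $N^\varepsilon$, the monotone cost of comparing every pair of edges in every pair of snapshots.

## V. Exact Exponents for Star Patterns

We now turn from classes of rules to individual rules. Let $\sigma_k$ have a center $x$ with edges to leaves $z_1,\dots,z_k$, all with distinct labels, and the dependency
$$\{z_i.A=z_i.A: i\in[k]\}\ \to\ x.B=x.B .$$

**Reading streams.** A *reading stream* consists of a fixed graph with fixed values of $B$, and a list of readings $(t,z,a)$. Such a reading states that $z.A=a$ in snapshot $t$ only, and it is one fact. There is at most one reading for each $(t,z)$. The size $N$ counts nodes, edges, snapshots and readings.

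**Theorem 4:** *Fix $k\ge2$ and put $\rho=1-1/k$. Let $\nu=2$ for reading streams with one snapshot, $\nu=3$ for windows of constant width, and $\nu=4$ for arbitrary windows. Put*
$$e_\nu=1+\rho+\dots+\rho^{\nu-1}=k(1-\rho^\nu).$$
*Error detection for $\sigma_k$ takes time $\tilde O(N^{e_\nu}+|\mathcal E|)$. The worst-case monotone cost is $N^{e_\nu}$, up to polylogarithmic factors.*

**Proof:** *Roles and degrees.* Fix a case of the consequent. A violation has two centers and two timestamps, which we call its *roles*. For constant width, fix the shift $t'-t$ and treat $(t,t')$ as one role. For one snapshot, the timestamps are fixed. In each setting there are $\nu$ roles.

The *degree* of a center is its number of edges. The degree of a timestamp, or of a pair of timestamps, is its number of readings. Restrict each role to degrees in $[D,2D)$ for a power of two $D$; there are polylogarithmically many choices. Number the roles so that $D_1\le\dots\le D_\nu$. Role $i$ has $O(N/D_i)$ possible values.

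Let $j$ be the largest number in $\{2,\dots,\nu\}$ with $D_j\le N^{1-\rho^{j-1}}$, or $j=1$ if there is none. Fix roles $j+1,\dots,\nu$ in all possible ways. There are $O(N^{\rho^j+\dots+\rho^{\nu-1}})$ choices. For each we build an acyclic join of size $\tilde O(N^{1+\rho+\dots+\rho^{j-1}})$. Lemma 1 then gives the upper bounds.

*The join for $j=1$.* Only one role is free. For each of the two matches and each leaf $i$, form the relation that records the leaf, its reading $a_i$, and the free role if it belongs to that match. If the match has a fixed timestamp, a tuple is determined by an edge. If it has a fixed center, a tuple is determined by a reading. So these relations have size $O(N)$.

The two relations of leaf $i$ are joined to each other. Relations of different leaves share only the free role, so the join is acyclic.

*The join for $j\ge2$.* For a free center, list all $k$-tuples of its leaves. For a free timestamp, list all $k$-tuples of its readings. In both cases take one leaf of each label. Each list has size $O(ND_j^{k-1})$, and
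$$1+(k-1)(1-\rho^{j-1})=k(1-\rho^j)=1+\rho+\dots+\rho^{j-1}.$$
Represent each of the two matches as follows.

- If its center and timestamp are free, use both lists, to be joined on the leaves.
- If only its timestamp is free, filter that list by the edges of the fixed center.
- If only its center is free, extend that list by the readings at the fixed timestamp. This does not enlarge it, since a leaf has at most one reading.
- If neither is free, use the $k$ relations of pairs $(z_i,a_i)$.

In the first three cases one relation, the *head*, contains all of $a_1,\dots,a_k$. At least one match has a head. Attach to it the other head, or the $k$ small relations. The result is a join tree.

For every $j$, the window is a filter if a timestamp is fixed. Otherwise it is a join on $I$, or on the common time role when $\nu=3$. Each tuple carries the edges and readings from which it was built. All relations can be built within the stated bounds, using lookups in the sorted input.

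*Lower bound.* Let $r=k^4$. Take disjoint index sets $J_1,\dots,J_\nu$ with $|J_j|=r\rho^{j-1}$, so that $K=re_\nu$. Each size is divisible by $k$. Split $J_j$ into equal slices $J_{j,1},\dots,J_{j,k}$. For all $j$ and $i$, the set
$$Z_{j,i}=J_j\cup\bigcup_{l<j}J_{l,i}$$
has exactly $r\rho^{j-1}+r(1-\rho^{j-1})=r$ elements.

Define a layout on the star, with active leaves and $u_0=x$. The clocks are empty if $\nu=2$. Otherwise $C_0=J_2$ and $C_1=J_{\nu-1}$. Put
$$S_0(x)=J_1,\qquad S_0(z_i)=J_{1,i},\qquad S_1(x)=J_\nu,\qquad S_1(z_i)=\bigcup_{l<\nu}J_{l,i},$$
and $P(z_i)=J_{1,i}\cup(J_{2,i}\cap C_0)$. The rule of this layout is $\sigma_k$.

The layout is connected, by the following cases.

- The holders of an index in $J_{1,i}$ form the path $S_0(x),S_0(z_i),P(z_i),S_1(z_i)$.
- For $\nu\ge3$, an index in $J_{2,i}$ is held by $P(z_i)$ and otherwise only by neighbors of $P(z_i)$.
- For $\nu=4$, an index in $J_{3,i}$ is held by $C_1$ and $S_1(z_i)$.
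- An index in $J_\nu$ is held only by $S_1(x)$.

Every scope is contained in some $Z_{j,i}$, so $\mathcal G(n)$ is a reading stream of size $N=O(n^r)$. It has one snapshot if $\nu=2$, and $w=1$ if $\nu=3$.

Conversely, every $Z_{j,i}$ is a scope. It arises from an edge if $j\in\{1,\nu\}$, and from an active leaf otherwise. Two indices from $J_l$ and $J_j$ with $l\le j$ lie in some $Z_{j,i}$, so the layout is 2-covering. Since $r<K$, Lemma 2 gives monotone cost $\Omega(N^{e_\nu}/\log^KN)$. □

The exponent $e_4$ tends to 4 as $k$ grows. This limit holds for all algorithms under SETH.

**Theorem 5:** *Assume SETH. For every $\varepsilon>0$ there is a $k$ such that $\sigma_k$ cannot be validated on reading streams in time $O(N^{4-\varepsilon})$.*

**Proof:** We may assume $\varepsilon<1$. Take $\kappa$ for $\delta=\varepsilon/2$, and let $U_1,\dots,U_4$ be the sets of vectors. Pad with zeros and split the coordinates into $k$ blocks of length $\lambda=\lceil\kappa\log n/k\rceil$. Write $u[i]$ for block $i$ of $u$. Below, $y$ and $a$ range over $\{0,1\}^\lambda$, and a leaf with block number $i$ has the label of $z_i$.

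- Each $u\in U_1$ is a center with $B=0$ and edges to the leaves $(0,i,u[i])$. At time $t$, leaf $(0,i,y)$ reads $y\wedge v[i]$, where $v$ is the $t$-th vector of $U_2$.
- Each $u'\in U_4$ is a center with $B=1$ and edges to all leaves $(1,i,u'[i],a)$. At time $t'$, leaf $(1,i,y,a)$ reads $a$ if $a\wedge y\wedge v'[i]=0$, where $v'$ is the $t'$-th vector of $U_3$. Otherwise it has no reading.

Use the window $(0,n)$. A violation exists exactly when $u\wedge v\wedge v'\wedge u'=0$ for some four vectors. The stream has size $O(n4^\lambda)=O(n^{1+2\kappa/k})$, and can be built in that time. For large $k$, a validator running in time $O(N^{4-\varepsilon})$ would thus take time $O(n^{4-\varepsilon/2})$. □

**Remarks.** The lower bounds for arbitrary windows carry over to general change logs: insert an empty snapshot after each round, and let the window cover all times. The upper bound of Theorem 4 is proved only for reading streams. The lower bounds of Theorems 2 and 4 concern monotone circuits, and do not exclude savings from fast matrix multiplication.

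## VI. Related Work

**Graph dependencies.** Validation is coNP-complete when the rule is part of the input, for both GFDs [2] and TGFDs [1]. These results do not separate the two classes or give exponents for fixed rules. Plan (a) of Theorem 1 is essentially the strategy of [1]. Plans (b) and (c) combine standard tools [3], [9], [10]. Our contribution there is the matching lower bound across the parameter range.

**Clique embeddings.** Exchanging clique vertices one at a time along a cycle is due to Lincoln, Vassilevska Williams and Williams [6]. The path in Theorem 2 uses their idea. Fan, Koutris and Zhao extended it to general queries [11], and proved circuit lower bounds for sum-product queries over semirings [12]. Our layouts also control the number of matches, the number of compared values, the window and the rate of change.

The static exponent $2-1/k$ in Theorem 4 is the known exponent of the biclique $K_{2,k}$ [11], [13], and splitting by degree is classical. Bringmann and Gorbachev [14] conditionally classified the static patterns with subquadratic listing time. Our exponents $e_3$ and $e_4$ exceed 2 for $k\ge3$, and we know of no earlier determination of them. The current version of [14] reports that many of the hypotheses it refers to have been refuted. We use no weighted-clique, APSP or 3SUM hypothesis, and Theorems 1, 2 and 4 are unconditional.

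**Queries under updates.** Berkholz, Keppeler and Schweikardt [15] showed that some simple conjunctive queries need polynomial update time under the OMv conjecture. Wang and Hu [16] give further conditional bounds for aggregate queries. Abo Khamis, Kara, Olteanu and Suciu [17] translate lifespans of tuples into extra query variables, an idea close to our clocks. These works evaluate a query on one version of the data at a time. A TGFD ranges over two versions, which accounts for the factor $w$ in Theorem 1 and the last term of $e_4$.

## VII. Conclusion

We determined the worst-case exponent of the monotone cost of $(g,k)$-rules when $M\ge m^g$. No combination of hashing, value enumeration and snapshot comparison improves on the best of the three, even with one change per step. For unrestricted $k$, the same exponent holds for all algorithms under the hyperclique hypothesis. For star rules on reading streams, the exact monotone exponent is $k(1-(1-1/k)^4)$.

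Two questions remain open: the exact exponent of $\sigma_k$ on general change logs, and the amount that algebraic algorithms can save when $k$ is small.
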